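# Learning PDFA from data streams: how many merges must be undone?

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming learner for probabilistic deterministic finite automata (PDFA) may merge states on weak evidence and undo the merge later. We determine how much revision is needed when no bound on the distinguishability of states is given. Our cost is the total number of transitions that are set, redirected or removed over an infinite stream.

For large $n$ and $|\Sigma|\ge2$, every learner that converges on all $n$-state targets pays $\Omega(n|\Sigma|\log n)$ on one of them, however large its hypotheses are. We match this bound with a randomized learner that is given $n$ and a bound $L$ on the expected string length from every state. It uses at most $n$ states and pays $O(n|\Sigma|\log n)$ in expectation. With high probability, its $L_1$ error after $t$ strings is $\mathrm{poly}(n,|\Sigma|,L,\log t)/\sqrt t$ for all $t$. This learner stores the sample and is not computationally efficient.

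We also prove two limits of prefix trees. Naming states by their most probable prefixes costs $\Omega(n^2|\Sigma|)$. A tree that only expands repeated prefixes, and looks at most $n/2$ symbols ahead, can need exponentially many strings.

**Keywords:** Automata learning, State merging, Data streams, Recourse, Lower bounds

## 1. Introduction

A state-merging learner has to decide when it has seen enough data to merge two states. If it knows that distinct states differ by at least $\mu$, it can wait until each test is conclusive and set each of the $n|\Sigma|$ transitions once. Baumgartner and Verwer (2026) propose a different strategy. Their learner merges early, undoes its merges after each batch, and replays those that still pass the test. A model is then available at all times, and the replay pays off if few merges fail.

This raises the question of how many merges have to fail. Without a known $\mu$, no merge is ever safe, since two states may separate at any later time. Relearning whenever the sample doubles rewrites up to $n|\Sigma|$ transitions each time, which gives no finite bound on the total.

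In this work we show that the answer is $\Theta(n|\Sigma|\log n)$ transition changes. The lower bound assumes only that the learner converges, at any speed and with hypotheses of any size. The upper bound is attained with $n$-state hypotheses whose error decreases like $1/\sqrt t$, up to a factor polynomial in $n$, $|\Sigma|$, the length bound $L$ and $\log t$. So each transition must be revised about $\log n$ times on average in the worst case, and this suffices however long the stream is and however close the states are. Both bounds concern the sequence of hypotheses, and place no limit on time or memory.

The upper bound has to overcome two obstacles. First, different transitions receive evidence at different speeds, so they discover the same split of a state at different times. We handle this by letting the names of states follow the bulk of their incoming transitions. Second, keeping a transition that is only nearly right can send frequent strings into poorly estimated states, and such errors can compound. We prevent this by choosing the probabilities of each state with a potential function.

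We close with two examples that explain why our learner is not built on a prefix tree. The second one applies to the algorithm of Baumgartner and Verwer as printed, when its count threshold is at least two and its lookahead is at most $n/2$.

## 2. Related Work

Carrasco and Oncina (1994) introduced the state-merging algorithm Alergia, and Lang et al. (1998) the red-blue framework. Clark and Thollard (2004) and Palmer and Goldberg (2007) prove PAC bounds for known $\mu$. Balle et al. (2014) learn from streams and search for unknown parameters. Dupont (1996) repairs a DFA by splitting states when new labeled examples arrive. Polynomial samples suffice without $\mu$ (Abe and Warmuth, 1992), but the computational problem is then at least as hard as learning noisy parities (Kearns et al., 1994).

Counting changes of hypothesis is classical in inductive inference (Pitt, 1989), but one such change may rewrite the whole automaton. Our measure is closer to consistent clustering (Lattanzi and Vassilvitskii, 2017; Fichtenberger et al., 2021). Those bounds count changes of cluster centers, and they grow with the stream length and the range of distances. We know of no earlier tight bound on transition changes for PDFA.

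Several of our tools are known. Our fingerprints are a weighted form of MinHash (Broder, 1997; Kleinberg and Tardos, 2002), used as a random tree embedding in the sense of Bartal (1996). The counting in Lemma 7 adapts the smaller-half argument of Hopcroft (1971) and the heavy paths of Sleator and Tarjan (1983). Kosoy (2026) studies a related prediction game, in which $t$ elements descend an unknown tree and force $\Omega(t\log t)$ mistakes.

## 3. Background

A PDFA over $\Sigma$ has finitely many states, an initial state, a partial transition function $\tau$, symbol probabilities $\lambda(q,a)$ and stopping probabilities $\eta(q)$. We require that $\eta(q)+\sum_a\lambda(q,a)=1$, that $\tau(q,a)$ is defined when $\lambda(q,a)>0$, and that generation stops almost surely from every state.

We write $qx$ for the state reached from $q$ on the string $x$. We write $D_q$ for the distribution of the string generated from $q$, and $P_q(x)$ for the probability that it starts with $x$. For states of the same or of different automata, let $d(p,q)=\|D_p-D_q\|_1$. The distance between two automata is the distance between their initial states. The *weight* $w(q)$ is the probability that a generated string visits $q$.

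Let $\mathcal C(n,\Sigma,L)$ be the class of PDFA with at most $n$ states in which the expected number of steps from every state, including the stopping step, is at most $L$. We assume $n\ge2$ and put $K=n|\Sigma|$.

A *learner* reads independent strings from a target $A$ and outputs a PDFA $H_t$ after $t$ strings. It may be randomized. It is *consistent* on a class if $d(H_t,A)\to0$ in probability for every $A$ in the class. The learner chooses names for its states from a fixed countable set. The *graph* $\tau_t$ of $H_t$ is its transition function on these names, and $\tau_0$ is empty.

**Definition 1 (Edits).** An edit is a triple $(t,s,a)$ with $\tau_t(s,a)\ne\tau_{t-1}(s,a)$, where "undefined" counts as a value. Changes to the probabilities and to the initial state are free.

In the red-blue framework, a merge or a promotion sets a transition between red states. Undoing it and replaying it with the same outcome costs no edit. Replacing it by a different outcome costs one.

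## 4. Methodology

Our learner works in stages $j=1,2,\dots$. In each stage it computes an accurate automaton, which we call the draft, without regard to earlier stages. It then edits its previous hypothesis until this is close to the draft. We fix

$$\rho=8n^2|\Sigma|L,\qquad \theta_j=\rho^{-8j},\qquad \epsilon_j=\frac{\theta_j}{\rho^4j^2}.$$

### 4.1 Drafts and fingerprints

The draft $A_j\in\mathcal C(n,\Sigma,L)$ is the estimate of Lemma 1 below, computed from the first $t_j=\lceil C^2(K\ln n+j)/\epsilon_j^2\rceil$ strings. Here $C$ is the constant of that lemma. We call $A_j$ *accurate* if $d(A_j,A)\le\epsilon_j$. We delete its states of weight zero and send all transitions of probability zero to its initial state.

Frequent states are known more precisely than rare ones. In stage $j$, the *level* of a number $w\ge0$ is the largest integer $i\ge1$ with $\rho^i\theta_j\le w$, or $0$ if there is none. In both cases $w<\rho^{i+1}\theta_j$. The level of a state of $A_j$ is the level of its weight.

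To recognize states across drafts, we draw a Poisson process of unit intensity on $\Sigma^*\times[0,1]\times[0,\infty)$. For $i\ge1$, the *fingerprint* $h_i(p)$ is the set of its points $(\sigma,y,s)$ with $y<D_p(\sigma)$ and $s\le\rho^i$. We put $h_0(p)=\emptyset$.

Since $h_i(p)$ determines $h_{i-1}(p)$, the pairs $(i,h_i(p))$ form a rooted tree. The *node* of a state $p$ of level $i$ is $(i,h_i(p))$. Let $T_j$ consist of the nodes of all states of $A_j$ and their ancestors. It has at most $n$ leaves. The node of the initial state has the greatest possible depth $8j$, so it is a leaf. In what follows, every node counts as lying below itself.

### 4.2 The hypothesis

The states of the hypothesis are the leaves of $T_j$. On the states of $A_j$ we define $g$ and $V$ by

$$g(p)=\frac{\rho^3\theta_j}{w(p)},\qquad V(p)=g(p)+\sum_a\lambda(p,a)V(pa).$$

One can read $g(p)$ as the error we allow in one step from $p$, and $V(p)$ as the total error we expect from $p$ onward.

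For each leaf $u$ we pick a state $r(u)$ whose node is $u$, taking the initial state when possible. We then choose

$$c(u)\in\arg\min_p\ \big[d(r(u),p)+V(p)\big],\tag{1}$$

where $p$ ranges over all states of $A_j$. The leaf $u$ copies its symbol and stopping probabilities from $c(u)$. The initial state of the hypothesis is the node of the initial state of $A_j$.

Let $p=c(u)$, and let $k$ be the level of $w(p)\lambda(p,a)$. The *demand* of $(u,a)$ is the node $(k,h_k(pa))$. It belongs to $T_j$, because $w(pa)\ge w(p)\lambda(p,a)$. The transition from $u$ on $a$ may lead to any leaf below its demand.

### 4.3 Choosing the transitions

We use this freedom to save edits. Each transition is represented by a *token*, which enters at the root and moves down, one edge at a time, to its demand. Tokens that are no longer needed stay where they are. The *load* $W(y)$ of a node $y$ is the number of tokens below it.

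The tree grows one node at a time, and every leaf holds $|\Sigma|$ dummy tokens. When a leaf gets a child, its dummies move to that child. When an inner node gets a further child, we send $|\Sigma|$ new dummies to it.

Every inner node has a *preferred* child, which at first is its oldest child. The preferred edges divide the tree into paths, each ending in a leaf. Each path has its own name in $\{1,\dots,n\}$, which is also the name of its leaf. A token *points* to the name of the path it is on.

Suppose $x$ prefers $y$, and a token move gives $W(y')>2W(y)$ for another child $y'$. Then $x$ *switches* to $y'$. The path through $x$ keeps its name and now continues into $y'$. The path starting at $y$ takes the former name of $y'$.

A leaf $u'$ of $T_{j+1}$ *inherits* the tokens of a leaf $u$ of $T_j$ if two conditions hold:

1. It is the only leaf of $T_{j+1}$ below $u$.
2. For every $a$, the demand of $(u',a)$ lies below the demand of $(u,a)$.

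Every other leaf receives $|\Sigma|$ new tokens.

### 4.4 Streaming

An inaccurate draft or an unlucky Poisson process can break this construction. We therefore group stages into *runs*, and start afresh when a check fails.

**Algorithm 1: Stage $j$, performed after $t_j$ strings**

1. Compute $A_j$. If no run is active, start one with a new Poisson process and a tree that consists of the root.
2. Compute $T_j$, the states $r(u)$ and $c(u)$, and the demands.
3. Grow the current tree into $T_j$.
4. Give each leaf its inherited or new tokens, and move them to their demands.
5. Let the transition from $u$ on $a$ lead to the name that the token of $(u,a)$ points to.
6. Check that step 3 was possible, that the run has used at most $17K$ tokens, and that the result is a PDFA within distance $\rho^4\theta_j$ of $A_j$. If so, output it. Otherwise end the run and output $A_j$, with names in $\{1,\dots,n\}$.

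The hypothesis stays fixed between stages. Before stage 1 it is a single state that stops immediately.

## 5. Analysis

We first analyze the drafts and the fingerprints. We then bound the error and the number of edits, which gives the upper bound. The lower bounds follow in the last two subsections.

### 5.1 Analysis of the drafts

**Lemma 1.** There are an absolute constant $C\ge1$ and an estimator $\hat A\in\mathcal C(n,\Sigma,L)$ such that, given $t$ strings from any $A\in\mathcal C(n,\Sigma,L)$ and any $x>0$,

$$\Pr\Big[d(\hat A,A)>C\sqrt{(K\ln n+x)/t}\Big]\le e^{-x}.$$

*Proof.* We use the minimum distance estimate (Yatracos, 1985; Devroye and Lugosi, 2001). Suppose the sets $\{\sigma:D(\sigma)>D'(\sigma)\}$, for $D,D'$ in a class, have VC dimension $v$. For a target in the class, this estimate lies in the class and has $L_1$ error $O(\sqrt{(v+x)/t})$ with probability at least $1-e^{-x}$.

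Fix the graphs and initial states of two automata, and fix which of their probabilities are zero. There are $2^{O(K\log n)}$ ways to do so. Membership of a string in the set above is then either fixed or decided by the sign of a linear form in at most $4K$ log-probabilities. On $N\ge4K$ strings, Sauer's lemma gives at most $2^{O(K\log n)}(eN/4K)^{4K}$ patterns in total. Hence $v=O(K\log n)$. ∎

In particular, $A_j$ is inaccurate with probability at most $e^{-j}$. Next we pass from close automata to close states. In the following lemma, undefined transitions are completed arbitrarily.

**Lemma 2.**

(a) If $X$ is prefix-free, and $px=q$ and $p'x=q'$ for all $x\in X$, then $\sum_{x\in X}P_p(x)\,d(q,q')\le2d(p,p')$.

(b) Let $B$ and $B'$ have at most $n$ states. For every state $p$ of $B$ with $w(p)>0$, there is a state $p'$ of $B'$ with

$$d(p,p')\le\frac{2n\,d(B,B')}{w(p)},\qquad w(p')\ge\frac{w(p)}n-d(B,B').$$

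*Proof.* For (a), put $\alpha=P_p(x)$ and $\beta=P_{p'}(x)$. Then

$$\alpha\,d(q,q')\le\|\alpha D_q-\beta D_{q'}\|_1+|\alpha-\beta|\le2\|\alpha D_q-\beta D_{q'}\|_1.$$

The last norm is the contribution of $x\Sigma^*$ to $d(p,p')$, and these sets are disjoint for $x\in X$.

For (b), group the strings that reach $p$ for the first time by the state they reach in $B'$. Some group $X$, reaching a state $p'$, has probability at least $w(p)/n$ under $B$. Part (a) gives the first bound. The second holds because the probabilities of $X\Sigma^*$ under $B$ and $B'$ differ by at most $d(B,B')$. ∎

### 5.2 Analysis of the fingerprints

**Lemma 3.** Fix drafts $A_j$, $j\ge j_0$, that are all accurate. With probability at least $1/2$ over the Poisson process, the following holds for all $i\ge0$ and all states $p,p'$ of level at least $i$, taken from any of these drafts:

$$d(p,p')\le\rho^{-i-1}\ \Longrightarrow\ h_i(p)=h_i(p')\ \Longrightarrow\ d(p,p')\le\rho^{1-i}.\tag{2}$$

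*Proof.* For two states at distance $\Delta>0$, consider the points $(\sigma,y,s)$ for which $y$ lies between the two probabilities of $\sigma$. The least $s$ among them is an exponential variable $Z$ of rate $\Delta$. For $i\ge1$, the fingerprints $h_i$ agree exactly when $Z>\rho^i$.

Let $p$ be a state of $A_j$ of level $l\ge1$. Lemma 2(b) gives a target state $q(p)$ with

$$d(p,q(p))\le\frac{2n\epsilon_j}{\rho^l\theta_j}\le\frac{\rho^{-l-3}}{j^2}.$$

So $h_l(p)\ne h_l(q(p))$ has probability at most $\rho^{-3}/j^2$. The sum over all $p$ and $j$ is at most $2n\rho^{-3}$.

For two target states at distance $\Delta>0$, the inequalities $2/\rho<Z\Delta<\rho/2$ fail with probability at most $2/\rho+e^{-\rho/2}\le4/\rho$. The sum over all pairs is at most $2n^2/\rho\le1/4$.

With probability at least $1/2$, none of these failures occurs. For $i=0$, statement (2) is trivial. For $i\ge1$, let $\Delta=d(q(p),q(p'))$, which differs from $d(p,p')$ by at most $2\rho^{-i-3}$. The case $\Delta=0$ is immediate, so assume $\Delta>0$. If $d(p,p')\le\rho^{-i-1}$, then $\Delta\le2\rho^{-i-1}$, so $Z>\rho^i$ and the fingerprints agree. If they agree, then $Z>\rho^i$, so $\Delta<\rho^{1-i}/2$ and $d(p,p')\le\rho^{1-i}$. ∎

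We call a run *good* if all drafts from its first stage onward are accurate and (2) holds for them. In a good run the trees only grow.

**Lemma 4.** In a good run, let $p$ be a state of $A_j$ of level $l\ge1$. Then $A_{j+1}$ has a state $p^+$ of level at least $l+7$ with $d(p,p^+)\le\rho^{-l-3}$, and the node of $p^+$ lies below the node of $p$. Consequently $T_j\subseteq T_{j+1}$, and no leaf of $T_j$ is a leaf of $T_{j+1}$.

*Proof.* We have $d(A_j,A_{j+1})\le2\theta_j\rho^{-4}$ and $w(p)\ge\rho^l\theta_j$. Lemma 2(b) gives a state $p^+$ with $d(p,p^+)\le4n\rho^{-l-4}\le\rho^{-l-3}$ and

$$w(p^+)\ge w(p)/\rho\ge\rho^{l+7}\theta_{j+1}.$$

By (2), $h_l(p)=h_l(p^+)$. Finally, every leaf of $T_j$ is the node of a state of positive level. ∎

### 5.3 Bounding the error

We now show that any transitions that meet the demands give an accurate hypothesis. This is where rule (1) is needed.

**Lemma 5.** The following holds in every stage $j$ of a good run.

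(a) If $u$ is a leaf of depth $i$, then $d(r(u),c(u))\le\rho^{4-i}$, and $c(u)$ has level at least $i-1$.

(b) Every choice of transitions that meets the demands gives a PDFA $H$ with $d(H,A_j)\le\rho^4\theta_j$.

*Proof.* Let $\pi(p,q)$ be the probability of ever visiting $q$ from $p$ in $A_j$. The expected number of visits is at most $L\pi(p,q)$, and $w(q)\ge w(p)\pi(p,q)$. Therefore

$$V(p)\le L\sum_q\pi(p,q)g(q)\le nL\,g(p)\le\frac{\rho^4\theta_j}{w(p)}.\tag{3}$$

By (1) and (3), we have $d(r(u),c(u))+V(c(u))\le V(r(u))\le\rho^{4-i}$. Since $g\le V$, this also gives $w(c(u))\ge\rho^{i-1}\theta_j$, which proves (a).

For (b), fix a leaf $u$ and put $p=c(u)$. Take a symbol $a$ with $\lambda(p,a)>0$. Let $k$ be the depth of its demand, and let $u_a$ be the leaf its transition leads to. The states $pa$ and $r(u_a)$ have level at least $k$ and the same fingerprint $h_k$. By (2),

$$d(pa,r(u_a))\le\rho^{1-k}\le\frac{\rho^2\theta_j}{w(p)\lambda(p,a)}.$$

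The state $pa$ is one of the candidates in rule (1) for $u_a$. With the triangle inequality, this gives

$$d(pa,c(u_a))+V(c(u_a))\le2\,d(pa,r(u_a))+V(pa).$$

We multiply by $\lambda(p,a)$, sum over $a$, and use $\rho\ge4|\Sigma|$ to obtain

$$\sum_a\lambda(p,a)\big[d(pa,c(u_a))+V(c(u_a))\big]\le V(p)-\tfrac12g(p).\tag{4}$$

Thus the nonnegative function $V(c(\cdot))$, taken as zero after stopping, drops in expectation by at least $\frac12\min g>0$ in every step of $H$. It follows that $H$ stops almost surely from every state.

Let $E(u)=d(u,c(u))$, where $u$ is read as a state of $H$. Since $u$ and $p$ have the same symbol and stopping probabilities,

$$E(u)=\sum_a\lambda(p,a)\,d(u_a,pa)\le\sum_a\lambda(p,a)\big[d(pa,c(u_a))+E(u_a)\big].$$

Together with (4), this gives

$$E(u)-V(c(u))\le\sum_a\lambda(p,a)\big[E(u_a)-V(c(u_a))\big].$$

We iterate this inequality. Because $H$ stops almost surely, the right side tends to zero, so $E(u)\le V(c(u))$. At the initial leaf $u_0$, the state $r(u_0)$ is the initial state of $A_j$ and has weight one. Hence

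$$d(H,A_j)\le d(r(u_0),c(u_0))+V(c(u_0))\le V(r(u_0))\le\rho^4\theta_j.\qquad∎$$

### 5.4 Bounding the edits

The drafts may differ completely from stage to stage. Still, only $O(n)$ leaves ever fail to inherit their tokens.

**Lemma 6.** A good run uses at most $17K$ tokens.

*Proof.* Call a leaf $u$ of $T_j$ *calm* if it has depth $i\ge5$ and its ancestor $x$ at depth $i-5$ has exactly one leaf $u'$ of $T_{j+1}$ below it. We first show that $u'$ then inherits from $u$.

Let $p=c(u)$ and $p'=c(u')$, and let $l\ge i-1$ be the level of $p$. By Lemma 5(a) and (2), the node of $p$ lies below $x$. So does the node of the state $p^+$ of Lemma 4, which is therefore on the path to $u'$. In particular, $u'$ has depth at least $l+7$, and $p'$ has level at least $l+6$. Lemma 4, statement (2) and Lemma 5(a) give

$$d(p,p')\le d(p,p^+)+d(p^+,r(u'))+d(r(u'),p')\le\rho^{-l-3}+\rho^{-l-6}+\rho^{-l-3}\le3\rho^{-l-3}.$$

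Let the demand of $(u,a)$ have depth $k$. If $k=0$, every node lies below it. Otherwise $\lambda(p,a)>\rho^{k-l-1}$, and so

$$\lambda(p',a)\ge\lambda(p,a)-d(p,p')\ge\rho^{k-l-2}.$$

The demand of $(u',a)$ thus has depth at least $k+4$. Lemma 2(a) with $X=\{a\}$ gives $d(pa,p'a)\le6\rho^{-k-2}\le\rho^{-k-1}$. Both states have level at least $k$, so $h_k(pa)=h_k(p'a)$ by (2). The new demand therefore lies below the old one, and $u'$ inherits.

Next we count the leaves that are not calm, over all stages before an arbitrary stage $J$. By Lemma 4, a node is a leaf in at most one stage. A leaf $u$ of $T_j$ that is not calm is of one of three kinds.

1. Its depth is between 1 and 4. There are at most $4n$ such nodes in $T_J$.
2. It has two or more leaves of $T_{j+1}$ below it. Each such case increases the number of leaves, so there are at most $n$ cases.
3. One of its five nearest proper ancestors branches in $T_J$. Take the nearest one, and let $y$ be its child towards $u$. Then $u$ is determined by $y$ and its distance from $y$. Branching nodes have at most $2n$ children in total, so there are at most $10n$ cases.

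In each stage, the number of leaves that receive new tokens is at most the increase in the number of leaves plus the number of previous leaves that are not calm. Over the run this is at most $16n$, which accounts for $16K$ tokens. There are at most $K$ dummies. ∎

The next lemma holds for every run, good or not.

**Lemma 7.** Before it ends, a run makes $O(K\log n)$ edits between its hypotheses.

*Proof.* Stop after any stage that passed the checks, and let $M\le17K$ be the number of tokens. The transition of a name on a symbol can change only if its token is new, if the pointer of its token changes, or if a switch moves the name to another leaf. So it suffices to charge one for each new token, one for each pointer change, and $2|\Sigma|$ for each switch.

Pointer changes and switches are caused only at nodes $x$ with at least two children. Let $y^*$ be a child of $x$ with the largest final load, and let $S(x)\ge1$ be the total final load of its other children.

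A token that leaves $x$ changes its pointer only if it enters a child that is not preferred. At most $S(x)$ tokens enter children other than $y^*$. While $y^*$ is not preferred, its load is at most $2S(x)$, so at most $2S(x)+1$ tokens enter it at such times. These moves cost at most $4S(x)$.

At a switch from $y$ to $y'$, we have $W(y')=2W(y)+1$ and $W(y)\ge|\Sigma|$. The switch costs at most $W(y)+W(y')+2|\Sigma|\le6W(y)$. One of $y,y'$ differs from $y^*$, so $W(y)\le S(x)$. The value $W(y)$ at least doubles from one switch at $x$ to the next. All switches at $x$ therefore cost at most $12S(x)$.

The total is at most $M+16\sum_xS(x)$. A token contributes to $S(x)$ when it enters a child other than $y^*$, and the final load at least halves on such a step. All final loads lie between $|\Sigma|$ and $M$. Hence $\sum_xS(x)\le M\log_2(17n)$. ∎

We can now state the upper bound.

**Theorem 1.** Given $n$, $\Sigma$ and $L$, the learner of Section 4 has the following properties for every target $A\in\mathcal C(n,\Sigma,L)$.

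(a) All its hypotheses have at most $n$ states.

(b) Its expected number of edits over the infinite stream is $O(n|\Sigma|\log n)$.

(c) For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge1$,

$$d(H_t,A)=O\!\left(\rho^{17}\ln^3(2t)\sqrt{\frac{\ln(e/\delta)}t}\right),\qquad\rho=8n^2|\Sigma|L.$$

*Proof.* Part (a) holds by construction.

For (b), a run costs $O(K\log n)$ edits by Lemma 7, including at most $K$ each for its start and its end. By Lemmas 4, 5 and 6, a good run never ends. Condition on the stream, and let $J$ be the last stage with an inaccurate draft, or $0$ if there is none. At most $J$ runs start by stage $J$. By Lemma 3, each later run is good with probability at least $1/2$, given the earlier runs. Since $\mathbb EJ\le\sum_jje^{-j}<1$, the expected number of runs is less than 3.

For (c), apply Lemma 1 with $x=j+\ln(1/\delta)$. With probability at least $1-\delta$, we have $d(A_j,A)\le\epsilon_j\sqrt{\ln(e/\delta)}$ for all $j$. Step 6 ensures that the output of stage $j$ is always within $\rho^4\theta_j$ of $A_j$. For $t_j\le t<t_{j+1}$, this gives

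$$d(H_t,A)\le2\rho^4\theta_j\sqrt{\ln(e/\delta)}.$$

For $t<t_1$, the same bound is trivial with $j=0$ and $\theta_0=1$. Finally, $j\le\ln t$, and $t<t_{j+1}$ implies

$$\theta_j=\rho^{12}(j+1)^2\epsilon_{j+1}\le C\rho^{12}(j+1)^2\sqrt{(K\ln n+j+1)/t}.$$

The claim follows because $\sqrt{K\ln n}\le\rho$. ∎

### 5.5 A matching lower bound

Our targets have $\Theta(K)$ transitions whose destinations are revealed one bit at a time, in $\Theta(\log n)$ rounds. We have to rule out cheap ways of storing the new bits. A learner could write them into its probabilities, or it could rearrange parts that it built earlier. Long tails will prevent the first, and an expander will prevent the second. Throughout, $n$ is large and $|\Sigma|\ge2$.

There is a constant $h>0$ such that, for every large even $N$, some 3-regular graph on $N$ vertices has at least $h|S|$ edges leaving each set $S$ of at most $N/2$ vertices (Bollobás, 1988). Fix $\beta>0$ with $3\beta<h(1-\beta)$. Deleting at most $\beta N$ vertices then leaves a component with more than $N/2$ vertices. Otherwise at least $h(1-\beta)N$ edges would enter the deleted set.

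**The front.** Take such a graph, with $N$ the largest even number not exceeding $n/6$. Choose disjoint sets $\Sigma_0,\Sigma_1\subseteq\Sigma$ of size $\kappa=\lfloor|\Sigma|/2\rfloor$. A *bundle* consists of the $\kappa$ transitions that leave a state on one of these sets.

Each vertex has one upper and two lower states. The two bundles of the upper state lead to the two lower states. Three of the four lower bundles lead to the upper states of the three neighbors. The transitions of the fourth bundle are called *exits*. There are $m=N\kappa=\Theta(K)$ exits among the $6m$ front transitions.

The front states have distinct stopping probabilities in $(3/4,1)$ and spread their remaining probability evenly over $\Sigma_0\cup\Sigma_1$. One upper state is initial.

**The tails.** Let $k=\lfloor\frac12\log_2n\rfloor$ and $\ell=\lfloor\sqrt n/4\rfloor$, and fix a symbol $0\in\Sigma$. For each $y\in\{0,1\}^k$, there is a path of states $(y,0),\dots,(y,\ell)$ on the symbol $0$. All these paths continue into one common state, which always stops. The state $(y,j)$ stops with probability $1/2$ if $j<\ell$, and with probability $1/2+\sum_i\mu_iy_i$ if $j=\ell$. Here $\mu_1=1/8$, and the numbers $0<\mu_{i+1}\le\mu_i/3$ will be chosen later.

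Each exit $f$ has a label $z(f)\in\{0,1\}^k$ and leads to $(z(f),0)$. We call this automaton $B_z$. We write $B_z^i$ for the version in which $\mu_{i+1},\dots,\mu_k$ are replaced by zero. All of them belong to $\mathcal C(n,\Sigma,2)$.

The distribution of $B_z^i$ depends only on the first $i$ bits of the labels. Two different states of $B_z^i$ have the same distribution only if they are $(y,j)$ and $(y',j)$, where $y$ and $y'$ agree in their first $i$ bits.

Call a string *relevant* if it has length at most $n$ and positive prefix probability. A hypothesis $H$ is *faithful* to $B_z^i$ if it can read every relevant string, and relevant strings that reach the same state of $H$ reach states with the same distribution in $B_z^i$. We call this distribution the *role* of the state of $H$. There are finitely many relevant strings, so Lemma 2(a) with $X=\{x\}$ shows that every $H$ close enough to $B_z^i$ is faithful.

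Let $G$ be a graph, and let $\gamma>0$ be a small constant. We call $\zeta\in\{0,1\}^m$ *cheap* for $G$ in round $i$ if there are a labeling $z$ with $i$-th bits $\zeta$ and a hypothesis $H$ such that:

- $H$ is faithful to $B_z^i$;
- $H$ has at most $mk$ transitions;
- the graph of $H$ differs from $G$ in at most $\gamma m$ places.

**Lemma 8.** There is an absolute constant $\gamma>0$ such that, for large $n$, every round $i$ and every graph $G$ with at most $mk$ transitions, at most an $e^{-m/100}$ fraction of all $\zeta$ are cheap.

*Proof.* Let $z$ and $H$ show that $\zeta$ is cheap. We will find an ordering of many exits along which $\zeta$ rarely changes, taken from a small family of orderings that depends only on $G$.

Call a front transition $(q,a)$ *tainted* if $G$ and $H$ differ at $(s,a)$ for some state $s$ with role $D_q$. At most $\gamma m$ transitions are tainted. Delete every vertex with at least $\kappa/2$ tainted transitions. This deletes at most $2\gamma N$ vertices. For $\gamma\le\beta/2$, a component with more than $N/2$ vertices remains, and more than half of each of its bundles is untainted. Let $X$ be the set of its untainted exits, so that $|X|\ge m/4$.

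Using only the tainted set, choose an upper state $q_*$ in this component. Also choose, for each $f\in X$, a string $x_f$ of length at most $2N$ that starts at $q_*$, uses only untainted transitions, and ends with $f$. Let $s_*$ be the state of $H$ reached by a shortest string that leads to $q_*$. All strings used below have length at most $4N+\ell\le n$, so they are relevant. Reading $x_f$ from $s_*$ therefore follows the same path in $G$ and in $H$.

For $0\le j\le\ell$, let $s_j(f)$ be the state reached in $G$ from $s_*$ on $x_f0^j$, with "undefined" as an absorbing value. The partition of $X$ by the value of $s_j$ becomes coarser as $j$ grows. We can thus order $X$ so that every class of every one of these partitions is an interval. We fix such an ordering as a function of $G$, the tainted set and $s_*$.

Let $j(f)$ be the first $j<\ell$ for which $G$ and $H$ differ at $(s_j(f),0)$, and let $j(f)=\ell$ if there is none. We call $s_{j(f)}(f)$ the *marker* of $f$. The paths in $G$ and $H$ agree up to the marker, so its role is that of $(z(f),j(f))$. A marker therefore determines both $j(f)$ and the bit $\zeta_f$.

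At most $\gamma m$ markers have $j(f)<\ell$. Each of the other markers ends a path of $\ell$ transitions on the symbol $0$ in $H$. The role of a state fixes its position on such a path. So these paths are simple, and paths to different markers are disjoint. For large $n$ there are at most $mk/\ell\le\gamma m$ of them.

A marker $s$ at position $j$ defines the interval $\{f:s_j(f)=s\}$. Suppose $f$ and $f'$ lie in exactly the same marker intervals, with $j(f)\le j(f')$. Then the path of $f'$ passes through the marker of $f$ at position $j(f)$. This forces $j(f')=j(f)$, so both have the same marker. Hence $\zeta$ can change along the ordering only at an end of a marker interval, and it changes at most $4\gamma m$ times.

Now fix one ordering and draw $\zeta$ uniformly. The changes between neighbors are $|X|-1\ge m/5$ independent fair bits. For $\gamma\le1/80$, Hoeffding's inequality bounds the probability of at most $4\gamma m$ changes by $e^{-m/40}$. There are at most $(6e/\gamma)^{\gamma m}$ tainted sets. There are at most $mk$ choices of $s_*$, since it has an outgoing transition in $G$. A union bound proves the lemma when $\gamma\ln(6e/\gamma)\le1/100$ and $n$ is large. ∎

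**Theorem 2.** Let $n$ be sufficiently large and $|\Sigma|\ge2$. Every learner that is consistent on $\mathcal C(n,\Sigma,2)$ has a target in this class on which it makes $\Omega(n|\Sigma|\log n)$ edits with probability at least $0.9$. The size of its hypotheses is unrestricted.

*Proof.* We choose times $0=b_0<b_1<\dots<b_k$ together with the numbers $\mu_i$. Suppose $\mu_1,\dots,\mu_i$ are fixed. There are finitely many labelings. By consistency, we can choose $b_i$ so that for every $z$, on a stream from $B_z^i$, the hypothesis $H_{b_i}$ is faithful with probability at least $1-1/(50k)$. We then put

$$\mu_{i+1}=\min\{\mu_i/3,\ 1/(100kb_i)\}.$$

One string from $B_z$ and one from $B_z^i$ can be coupled to differ with probability at most $2\mu_{i+1}$. The first $b_i$ strings then differ with probability at most $1/(50k)$.

Draw $z$ uniformly and run the learner on $B_z$. In round $i$ there are two bad events.

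1. $H_{b_i}$ is not faithful to $B_z^i$. By the coupling, this has probability at most $2/(50k)$.
2. The graph at time $b_{i-1}$ has at most $mk$ transitions, and the $i$-th bits are cheap for it. On a stream from $B_z^{i-1}$, this graph is independent of those bits. By Lemma 8 and the coupling, the event has probability at most $e^{-m/100}+1/(50k)$.

For large $n$, no bad event occurs in any round with probability at least $0.9$. By averaging, this also holds for some fixed $z$.

Suppose no bad event occurs. If some $H_{b_i}$ has more than $mk$ transitions, the learner has made more than $mk$ edits. Otherwise it makes more than $\gamma m$ edits in each of the $k$ rounds. In both cases it makes $\Omega(mk)=\Omega(n|\Sigma|\log n)$ edits. ∎

The learner of Theorem 1 is consistent, so the two bounds match for every $L\ge2$. If a learner uses only $n$ names, at most $K$ of its edits set a transition for the first time. All the others revise an earlier decision.

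### 5.6 Two limits of prefix trees

Our learner moves names between states. A red-blue learner instead identifies each red state with a node of the prefix tree, and promoting the largest blue node first favors probable prefixes. We idealize this as follows.

Consider targets whose states have distinct distributions, positive weights, and unique most probable access strings. We call a learner *anchored* if, on every such target in $\mathcal C(n,\Sigma,2)$ and with probability tending to one, its hypothesis contains the target's transitions of positive probability, with each state named by that access string.

**Theorem 3.** For large $n$ and $|\Sigma|\ge2$, every anchored learner makes $\Omega(n^2|\Sigma|)$ edits with probability at least $0.9$ on some target in $\mathcal C(n,\Sigma,2)$.

*Proof.* Take a path of $N=\lfloor n/3\rfloor$ states on the symbol $0$, with distinct stopping probabilities above $1/2$. All other symbols are exits, so there are $m=N(|\Sigma|-1)$ exits. Choose their probabilities so that the strings $x_1,\dots,x_m$ that end with an exit have positive, strictly decreasing prefix probabilities.

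Let $k=\lfloor N/2\rfloor$. For $i\le k$, the string $x_i$ leads to its own state, which stops with probability $1/2+\mu_i$ and otherwise loops on $0$. All other exits lead to one common state of the same form, with stopping probability $1/2$.

If $\mu_{i+1},\dots,\mu_k$ are set to zero and equal states are identified, the most probable access string of the common state is $x_{i+1}$. Choose the times $b_i$ and the numbers $\mu_i$ as in the proof of Theorem 2, using anchoring in place of consistency. With probability at least $0.9$, the last $m-k$ exits lead to the name $x_{i+1}$ at time $b_i$, for every $i$. This takes at least $(k-1)(m-k)$ edits. ∎

The second limit concerns the data that the tree keeps. Algorithms 2 and 3 of Baumgartner and Verwer (2026) undo all merges before reading the next batch, so strings travel through the unmerged tree. If their count threshold $t_S$ is at least two, a node gets children only once a second string has reached it. Each node records at most $F_s$ further symbols of a string.

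**Theorem 4.** Suppose a learner keeps only a prefix tree in which a node gets children only once two strings have reached it, and in which each node records at most $n/2$ further symbols of each string. There is a binary $n$-state target, with any two states differing by at least $1/(3n)$ in the probability of some next symbol, on which its $L_1$ error after $\lfloor1.1^n\rfloor$ strings is at least $1$ with probability at least $1/2-o(1)$.

*Proof.* For $i\le n-2$, state $i$ emits $1$ with probability $\frac13+\frac i{3n}$ and $0$ otherwise, and moves to state $i+1$. State $n-1$ emits a fixed bit $z$ and moves to state $n$, which stops.

Two strings agree in their first $\lfloor n/3\rfloor$ symbols with probability at most $(5/9)^{\lfloor n/3\rfloor}$. Since $1.21\cdot(5/9)^{1/3}<1$, no two strings of the sample do so, except with probability $o(1)$. The tree then has depth at most $n/3$, and no symbol after position $5n/6$ is recorded. In that case the hypothesis does not depend on $z$. The two possible targets are at distance $2$, so the hypothesis is at distance at least $1$ from one of them. ∎

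For $t_S\ge2$ and $F_s\le n/2$, the printed algorithm therefore has no polynomial sample bound, whichever merge heuristic it uses. This holds even though one symbol of lookahead separates all states of the target.

## 6. Discussion and conclusion

Without a bound on distinguishability, a consistent PDFA learner needs $\Theta(n|\Sigma|\log n)$ transition edits in the worst case. Undoing merges is thus unavoidable for learners with $n$ states, but a logarithmic number of revisions per transition is enough on average for the whole stream. This supports the idea behind the replay strategy of Baumgartner and Verwer. Theorems 3 and 4 show that tying the strategy to a prefix tree can cost both edits and samples.

Our learner is a statistical construction. It stores the sample, the polynomial in its error bound is large, and its drafts cannot in general be computed efficiently if noisy parity is hard. The targets in Theorem 2 depend on the learner, and may have very close states that separate only after very long streams. We leave open whether $O(n|\Sigma|\log n)$ edits are compatible with the error of Lemma 1 up to a constant factor. We also leave open whether they can be achieved with small memory and time polynomial in $1/\mu$ when $\mu$ is unknown.
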